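# On the Price of Following Experts Truthfully When Bidders See the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual pay-per-click mechanism such as $\epsilon$-greedy, the bids select an expert and the expert uses the context to select an ad. Xu, Kumar and Abernethy observed that the greedy selection stops being truthful once bidders see the context. We ask how much welfare *any* truthful mechanism that follows the experts must then lose. Suppose there are $K$ bidders and $m$ experts, and bidders learn which of $k$ segments contains the context. If the slot may be left empty, the worst-case loss is a factor of

$$(1+o(1))\,\min\Big\{k,\ \frac{\ln n}{\ln\ln n}\Big\},\qquad n=\min\{K,\ln m\}.$$

If the slot must always be filled and contexts are public, the factor is exactly $\min\{K,m\}$. We also characterize the expert classes that lose nothing. Our mechanism uses posted prices, so it remains exactly truthful when click-through rates are learned from corrupted data.

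## 1 Introduction

An advertising platform often commits to a class of policies, or *experts*, each mapping a user's context to an ad. The class can encode requirements that link different users, such as a cap on the share of the audience that one advertiser may reach. It also lets the auction run without access to user data, since only the chosen expert needs to read the context.

Xu, Kumar and Abernethy (2023) study repeated pay-per-click auctions of this form. Their mechanism estimates each expert's reported welfare and follows the best one. Its guarantees require that bidders cannot see the context and that they ignore gains smaller than some $\alpha>0$. In their Appendix A.3, they show that the greedy rule cannot be made truthful in general when bidders see the context. They also show that it can be made truthful for *pre-ordered* classes. This leaves open what other mechanisms can achieve, and which other classes are safe.

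We answer both questions. The obstacle is that a bidder who sees the context cares only about her chance of winning that context. A higher bid may therefore never move her from a poor context to a better one, although welfare maximization often requires exactly this.

Our main result, Theorem 2, determines the resulting loss, including its leading constant. Each disclosed segment can cost one more unit of approximation ratio, so a single bit about the user can cost half the welfare. The loss stops growing at $\ln n/\ln\ln n$, which is less than doubly logarithmic in the number of experts. The option to leave the slot empty is essential: without it, no truthful mechanism has a better worst-case ratio than one that ignores the bids (Theorem 7). A class loses nothing exactly when the pre-ordering condition holds along the *edges* of its polytope (Theorem 8).

The main difficulty is the upper bound, where the usual random-price argument gives only $O(\log n)$. We draw an independent price for each bidder and count an accepted price at nearly $\ln n$ times its face value. A small sample of bidders, who are never shown, contribute their actual bids. Either the inflated prices dominate the objective, and then their payers are served well, or the sample certifies that every bidder is served well over a whole range of prices.

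Finally, we place this auction inside $\epsilon$-greedy. The resulting mechanism is truthful for fully rational bidders who see the context. With $C$ corrupted rounds, it attains the optimal worst-case ratio up to an additive $\tilde O(K^{1/3}(K+\ln m)^{1/3}T^{2/3}+C)$.

**Other related work:** Truthful bandit mechanisms originate with Babaioff et al. (2014) and Devanur and Kakade (2009). When bids are collected once, randomization gives $\tilde O(\sqrt T)$ regret (Babaioff et al., 2015; Hu and Simchi-Levi, 2026). The contextual mechanisms of Abhishek et al. (2020), Zhang and Luo (2024) and Chen et al. (2026) may choose any arm in any context, so they do not face our constraint. Work on signaling in auctions (Dughmi et al., 2014; Badanidiyuru et al., 2018) studies how disclosure changes valuations, whereas in our model values per click are unaffected.

The closest impossibility result is due to Das Sarma et al. (2010). They show that a deterministic multi-slot auction that is truthful for all click outcomes cannot move a bidder between slots as her bid rises, and they deduce linear regret. Our hard instance is a position auction, and our bounds give the best approximation ratio under the randomized form of their constraint.

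Our mechanism borrows three ideas. Random sampling comes from Goldberg et al. (2006) and Balcan et al. (2008). Learning a price scale from a sample, with a separate auction for a dominant bidder, comes from Dobzinski et al. (2006). The split into light and heavy bidders parallels the $O(\log\log m)$-approximate clock auctions of Feldman et al. (2022). Service is binary in their model, so the loss studied here does not arise there.

## 2 Preliminaries

There is a set $\mathcal A$ of $K$ agents and a finite context space $\mathcal X$ with a full-support distribution $P$. If agent $a$ is shown in context $x$, she is clicked with probability $\rho(a,x)$. Her private value per click is $\mu(a)\in[0,1]$, and she bids $b(a)\in[0,1]$. The class $\mathcal H$ consists of $m$ distinct experts $h:\mathcal X\to\mathcal A$. Following Xu et al. (2023), let

$$\Pi(a,h)=\mathbb E_x\big[\rho(a,x)\mathbf 1\{h(x)=a\}\big],\qquad \mathrm{OPT}(b)=\max_{h\in\mathcal H}\sum_a b(a)\Pi(a,h).$$

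Until Section 4 we consider one round, with $P$ and $\rho$ known.

**Definition 1 (Expert-following rule).** Let $q_{a,x}(b)$ be the probability that $a$ is shown in context $x$ when the bids are $b$. The rule $q$ *follows the experts* if for every $b$ there is a distribution $Q(b)$ on $\mathcal H$ such that

$$q_{a,x}(b)\le \Pr_{h\sim Q(b)}[h(x)=a]\qquad\text{for all }a,x.$$

It *never withholds* if equality always holds.

In words, the expert is drawn without regard to the context, and the platform either shows its recommendation or leaves the slot empty. A platform allowed to leave the class could simply run a weighted second-price auction in each context.

**Objective.** The welfare of a rule is $W(b)=\sum_a b(a)\,\mathbb E_x[\rho(a,x)q_{a,x}(b)]$. We compare it with $\mathrm{OPT}(b)$.

**Incentives.** The context space is partitioned into $k$ *segments*, and agents learn the segment before bidding. Hidden contexts correspond to $k=1$, and *public contexts* to singleton segments. A rule is *truthful* if some payments make $b(a)=\mu(a)$ optimal in expectation, for every agent, value, segment and profile of other bids. We apply the standard characterization within each segment.

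**Lemma 1** (Myerson, 1981; Archer and Tardos, 2001). *A rule is truthful if and only if $\mathbb E[\rho(a,x)q_{a,x}(b)\mid x\in s]$ is nondecreasing in $b(a)$ for every agent $a$ and segment $s$.*

With public contexts, $q_{a,x}$ itself must be nondecreasing wherever $\rho(a,x)>0$. The same condition arises with hidden contexts if one fixed rule must be truthful for every $\rho$, since $\rho(a,\cdot)$ may be supported on a single context.

**Definition 2 (Price).** The *price* of an instance is the infimum of all $\gamma$ for which some truthful expert-following rule has $W(b)\ge \mathrm{OPT}(b)/\gamma$ for all $b$. Let $\Gamma(K,m,k)$ be the supremum of the price over instances with at most $K$ agents, $m$ experts and $k$ segments.

## 3 Expert-following mechanisms

**Theorem 2.** *Let $n=\min\{K,\ln m\}$. As $n\to\infty$, uniformly in $k\in\{1,2,\dots,\infty\}$,*

$$\Gamma(K,m,k)=(1+o(1))\min\Big\{k,\frac{\ln n}{\ln\ln n}\Big\}.$$

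The upper bound $k$ comes from serving one random segment. The other upper bound needs a new mechanism. All proofs are in the appendix.

### 3.1 The boosted price mechanism

Let $\pi(a)=\max_h\Pi(a,h)$. Agents with $\pi(a)=0$ are ignored and never shown. Normalize by setting $v_a=b(a)\pi(a)$ and $y_a(h)=\Pi(a,h)/\pi(a)\in[0,1]$. For a vector $z\ge0$ of *scores*, let

$$F(z)=\max_h\sum_a z_a\,y_a(h),$$

and let $h(z)$ be a maximizer under a fixed tie-breaking order. For $U\subseteq\mathcal A$, write $F_U=F(v\mathbf 1_U)$. Thus $F_{\mathcal A}=\mathrm{OPT}(b)$. For large $n$, set

$$L=\ln n,\qquad \lambda=\ln L,\qquad \delta=1/\lambda,\qquad M=L/\lambda^3,\qquad \Lambda=\ln(nLM).$$

The mechanism outputs an expert $h$ and a set of *eligible* agents. It shows $h(x)$ if that agent is eligible, and otherwise withholds the slot.

> **Algorithm 1: Boosted price mechanism**
>
> Choose the branch Top, Sample or Boost with probabilities $\delta$, $\delta$, $1-2\delta$.
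>
> **Top.** Only the agent $a$ with the largest $v_a$ is eligible. Follow a fixed expert with $y_a(h)=1$. She pays $\max_{a'\ne a}v_{a'}/\pi(a)$ per click.
>
> In the other two branches, each agent is independently a *scout* with probability $\delta$. Scouts are ineligible and have score $0$. Set $\sigma=F_{\text{scouts}}$ and $\kappa=\sigma/(nL)$. If $\sigma=0$, nobody is eligible. Otherwise assign scores as follows and follow $h(z)$.
>
> **Sample.** Each non-scout is independently an *informer* with probability $1/2$. Informers are ineligible and have score $v_a\mathbf 1\{v_a<\kappa\}$. The other non-scouts are eligible for free and have score $0$.
>
> **Boost.** Each non-scout is independently an informer with probability $\delta$. Informers are ineligible and have score $v_a\mathbf 1\{v_a\ge\kappa\}$. Every other non-scout is a *customer*. For each customer, draw $\beta_a\in[\kappa/M,\sigma]$ independently, with $\ln\beta_a$ uniform. If $v_a\ge\beta_a$, she is eligible, pays $\beta_a/\pi(a)$ per click, and has score $M\beta_a$. Otherwise she is ineligible and has score $0$.

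**Lemma 3.** *Run Algorithm 1 with any nonnegative matrix in place of $\Pi$. Then truthful bidding is optimal for every realization of the coins, the context, the clicks and the other bids. The price per click lies between $0$ and the bid.*

The Top branch handles a dominant agent, and the Sample branch handles many light agents. The key step is the analysis of the Boost branch.

**Lemma 4.** *Fix the scouts, and suppose that $\sigma>0$ and $v_a\le\sigma$ for all $a$. Let $U_1$ be the set of non-scouts with $v_a\ge\kappa$. The expected welfare $W_B$ of the Boost branch satisfies*

$$F_{U_1}\le\Big(\frac{\Lambda}{(1-\delta)\ln M}+\frac M\delta\Big)W_B.$$

The first term reflects that a $(\ln M)/\Lambda$ fraction of prices make a customer eligible with a score at least as large as $v_a$. The second term pays for the distortion caused by boosting. Our choice of $M$ makes it negligible.

**Theorem 5.** *There is $\gamma_n=(1+o(1))\ln n/\ln\ln n$ such that, for all large $n$, every nonnegative matrix $\Pi$ and all bids $b$, Algorithm 1 satisfies*

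$$\mathbb E\sum_{a\text{ eligible}}b(a)\Pi(a,h)\ \ge\ \mathrm{OPT}(b)/\gamma_n.$$

### 3.2 Lower bounds

The hard class splits the audience into equal cells and gives each agent exactly one cell.

**Theorem 6.** *For integers $J\ge1$ and $\omega\ge4$, there is an instance with $J$ segments, $N\le2(J\omega^2)^J$ agents and $N!$ experts, and a product distribution on bids, such that every truthful expert-following rule satisfies*

$$\mathbb E\,\mathrm{OPT}(b)\ge(1-3/\omega)\,J\cdot\mathbb E\,W(b).$$

The intuition is that the $j$-th best segment should go to the agents with the $j$-th highest value. Monotonicity forces an agent with the highest value to receive each segment at least as often as those agents do. She has only one cell, so the $J$ segments share a total probability of one.

Without withholding, the loss is much larger.

**Theorem 7.** *Suppose contexts are public and only rules that never withhold are allowed. Then the worst-case price with at most $K$ agents and $m$ experts is exactly $\min\{K,m\}$. It is attained by a rule that ignores the bids.*

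### 3.3 Expert classes that lose nothing

For $w\in\mathbb R^{\mathcal A\times\mathcal X}$, the *$w$-weight* of an expert $h$ is $\sum_xw(h(x),x)$.

**Definition 3.** Two distinct experts are *adjacent* if they are the only maximizers of some $w$-weight. Equivalently, their indicator vectors span an edge of the convex hull of the class. Experts $h,h'$ are *nested* if, for every agent $a$, one of $h^{-1}(a)$ and $h'^{-1}(a)$ contains the other.

A class is pre-ordered in the sense of Xu et al. (2023) when all pairs are nested. Call a class *lossless* if, with public contexts, its price is $1$ for every $P$ and $\rho$.

**Theorem 8.** *A class is lossless if and only if every adjacent pair is nested. In that case the greedy rule, with suitable fixed tie-breaking, is truthful.*

**Corollary 9.** *For $K=2$, a class is lossless if and only if the family $\{h^{-1}(1):h\in\mathcal H\}$ is closed under union and intersection.*

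For two agents, pre-ordered classes are thus chains, while lossless classes are lattices. Reading comparative statics from edge directions is an idea from demand theory (Baldwin and Klemperer, 2019), and the corollary is in the spirit of Topkis (1978).

## 4 Learning and robustness against data corruption

Now the auction is repeated $T$ times with i.i.d. public contexts $x^t$, and $P$ and $\rho$ are unknown. The values $\mu^t$ are fixed in advance and may differ between rounds. A mechanism is truthful if, against every fixed sequence of other bids, no strategy gives an agent more expected utility than bidding her values.

**Adversarial corruptions.** As in Lykouris et al. (2018), an adversary may overwrite the clicks in up to $C$ rounds. It acts before the mechanism's coins for the round are tossed, and $C$ is unknown. Welfare is $\sum_t\mu^t(a^t)c^t$, where $a^t$ is the agent shown and $c^t$ is the click. For incentives, the table of possibly corrupted clicks is treated as fixed.

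We use the $\epsilon$-greedy scheme of Xu et al. (2023) with a different exploit step. With probability $\epsilon$, a round *explores* ($e^t=1$) and shows a uniformly random agent for free. Otherwise it runs Algorithm 1 on $\hat\Pi^t(a,h)=\sum_{x:h(x)=a}\hat w^t(a,x)$, where $\hat w^1=0$ and

$$\hat w^t(a,x)=\frac{K}{\epsilon(t-1)}\sum_{\tau<t}e^\tau\,\mathbf 1\{a^\tau=a,\ x^\tau=x\}\,c^\tau.$$

For a lossless class, it instead runs the greedy rule on $\hat\Pi^t$. The displayed agent then pays, per click, the infimum of the bids that would have won the current context.

**Theorem 10.** *This mechanism is truthful for every realization of the coins, contexts and clicks. Let $\gamma=\gamma_n$, or $\gamma=1$ for a lossless class. Let $d=\ln(2^{K+1}m)$ and $\epsilon=\min\{1,(Kd/T)^{1/3}\}$. Then the expected welfare is at least*

$$\frac1\gamma\sum_{t=1}^T\mathrm{OPT}(\mu^t)-O\Big(\big((Kd)^{1/3}T^{2/3}+C\big)\ln(2T)\Big).$$

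Repetition does not remove the loss. Consider any mechanism in which each round either follows the experts or explores. Here exploring means that neither the decision to explore nor the displayed ad depends on that round's bids or context.

**Theorem 11.** *Fix an instance with public contexts and a distribution $\mathcal D$ on bids. Suppose every truthful expert-following rule has $\mathbb E_{\mathcal D}W\le\mathbb E_{\mathcal D}\mathrm{OPT}/\gamma$. Let the values be drawn from $\mathcal D$ independently in each round. Then any truthful repeated mechanism of this form, with $T_e$ explore rounds in expectation, has expected welfare at most $T\,\mathbb E_{\mathcal D}\mathrm{OPT}/\gamma+T_e$. The same holds for values drawn once, provided each bid affects only its own round.*

Theorem 6 supplies such a distribution with $\gamma=(1-o(1))\gamma_n$. The proof of Theorem 8 supplies one with $\gamma>1$ for every class that is not lossless. So, among mechanisms with $o(T)$ explore rounds, sublinear regret on all instances is possible exactly for lossless classes. These bounds do not cover a mechanism that collects one permanent bid before any context is drawn, since disclosure then cannot affect bidding.

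**Conclusion.** Following experts while bidders see the context has a cost that better estimates cannot remove. We determined its worst-case value to first order and identified the classes for which it vanishes. The $o(1)$ term in Theorem 2 is $O(\ln\ln\ln n/\ln\ln n)$, so sharp bounds for small instances remain open.

## A Appendix

### A.1 Proofs

**Proof for Lemma 3.** Fix the coins and the other bids. Scouts and informers receive nothing, whatever they bid. Every other agent faces a price per click that does not depend on her bid. She is eligible above that price and ineligible below it. Moreover, the selected expert is the same for all bids that make her eligible.

So her only choice is between no impression and one fixed outcome at a fixed price per click. Bidding her value makes this choice optimally for every context and click. ∎

**Proof for Lemma 4.** Given the scouts, the scores are independent. Define

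$$Y_a(t)=\mathbb E\big[y_a\big(h(t,z_{-a})\big)\big],\qquad A=\sum_{a\in U_1}v_aY_a(v_a).$$

The function $Y_a$ is nondecreasing. Indeed, suppose $h$ and $h'$ are maximizers at $z_a=t$ and $z_a=t'>t$. Adding the two optimality inequalities gives $(t'-t)(y_a(h')-y_a(h))\ge0$.

Let $a\in U_1$. Then $[v_a/M,v_a]\subseteq[\kappa/M,\sigma]$, and the latter interval has logarithmic length $\Lambda$. So with probability $(1-\delta)(\ln M)/\Lambda$, agent $a$ is a customer with $\beta_a\in[v_a/M,v_a]$. In that event she is eligible and $z_a=M\beta_a\ge v_a$. Since $Y_a$ is nondecreasing,

$$W_B\ge(1-\delta)\frac{\ln M}{\Lambda}\,A.\tag{1}$$

Next we bound $\mathbb E F(z)$ in two ways. Evaluating at an expert that attains $F_{U_1}$, and keeping only the informers' terms, gives $\mathbb EF(z)\ge\delta F_{U_1}$.

On the other hand, $F(z)=\sum_az_ay_a(h(z))$. The informers contribute exactly $\delta A$ to its expectation. Each customer has $z_a\le Mv_a\mathbf 1\{a\text{ eligible}\}$, so the customers contribute at most $MW_B$. Hence

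$$\delta F_{U_1}\le\delta A+MW_B.\tag{2}$$

Substituting (1) into (2) proves the lemma. ∎

**Proof for Theorem 5.** Write $\Phi=\mathrm{OPT}(b)$ and $v^*=\max_av_a$, and assume $\Phi>0$. Each requirement below that $n$ be large is independent of the instance.

If $v^*\ge\Phi\lambda^2/L$, the Top branch alone contributes $\delta v^*\ge\Phi\lambda/L$. So assume $v^*<\Phi\lambda^2/L$.

Let $h^*$ be optimal and let $Z=\sum_{a\text{ scout}}v_ay_a(h^*)$. It has mean $\delta\Phi$ and variance at most $\delta v^*\Phi$. By Chebyshev's inequality, $|Z-\delta\Phi|\le\delta\Phi/2$ with probability at least $1-4\lambda^3/L$. Fix scouts for which this holds. For large $n$,

$$v^*\le\delta\Phi/2\le Z\le\sigma\le\Phi.$$

Split the non-scouts into $U_0=\{a:v_a<\kappa\}$ and $U_1=\{a:v_a\ge\kappa\}$. Evaluating at $h^*$ gives $F_{U_0}+F_{U_1}\ge\Phi-Z\ge(1-2\delta)\Phi$. There are two cases.

*Case 1: $F_{U_0}\ge\delta\Phi$.* We have $F_{U_0}\le K\kappa\le K\Phi/(nL)$ and $\delta>1/L$. Therefore $K>n$, which means $n=\ln m$.

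In the Sample branch, let $\xi_a=1$ for informers and $\xi_a=-1$ for the other non-scouts. The selected expert $\hat h$ maximizes $I(h)=\sum_{a\in U_0:\,\xi_a=1}v_ay_a(h)$, so $\mathbb EI(\hat h)\ge F_{U_0}/2$. The welfare of the eligible agents in $U_0$ equals

$$I(\hat h)-\sum_{a\in U_0}\xi_av_ay_a(\hat h).$$

Every expert satisfies $\sum_{a\in U_0}(v_ay_a(h))^2\le\kappa\Phi\le\Phi^2/(nL)$. By Lemma 12, the subtracted sum has expectation at most $\Phi\sqrt{2/L}$. The branch therefore has welfare at least $\delta\Phi/2-\Phi\sqrt{2/L}\ge\delta\Phi/4$. It is run with probability $\delta$, and $\delta^2\Phi/4\ge\Phi\lambda/L$ for large $n$.

*Case 2: $F_{U_0}<\delta\Phi$.* Then $F_{U_1}\ge(1-3\delta)\Phi$, and Lemma 4 applies. Our parameters satisfy

$$\Lambda=L+O(\lambda),\qquad \ln M=\lambda-3\ln\lambda,\qquad M/\delta=L/\lambda^2.$$

Hence $W_B\ge(1-O(\ln\lambda/\lambda))\,\Phi\lambda/L$. This branch is run with probability $1-2\delta$.

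Averaging over the scouts gives welfare at least $(1-O(\ln\lambda/\lambda))\,\Phi\lambda/L$. ∎

**Proof for Theorem 6.** Let $D=J\omega^2$, $d_j=D^j$ and $N=\sum_{j=1}^Jd_j\le2D^J$. There are $N$ agents and $N$ equally likely contexts. The experts are all bijections from contexts to agents. Segment $X_j$ contains $d_j$ contexts, on which every agent has click-through rate $\omega^{-j}$.

Each agent independently bids $\nu_i=(\omega/D)^i$ with probability $d_i/N$, for $i=1,\dots,J$. Note that $\nu_1>\dots>\nu_J$ and $d_i\nu_i=\omega^i$.

First we bound the optimum. The number $N_i$ of agents bidding $\nu_i$ has mean $d_i$ and variance at most $d_i$. Thus

$$\mathbb E\min\{N_i,d_i\}\ge d_i-\sqrt{d_i}\ge(1-1/\omega)d_i.$$

Some bijection places $\min\{N_i,d_i\}$ of these agents in $X_i$, simultaneously for all $i$. Since $d_i\nu_i\omega^{-i}=1$, we get $N\,\mathbb E\,\mathrm{OPT}\ge(1-1/\omega)J$.

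Next we bound a truthful expert-following rule. Define

$$f_{ij}=\frac1N\sum_a\mathbb E\Big[\sum_{x\in X_j}q_{a,x}(b)\ \Big|\ b(a)=\nu_i\Big].$$

These numbers satisfy three constraints:

1. $f_{ij}\le f_{1j}$, by Lemma 1 and the independence of the bids.
2. $\sum_jf_{1j}\le1$, because each expert gives each agent one context.
3. $\sum_id_if_{ij}\le d_j$, because each context shows at most one agent.

The expected welfare is given by $N\,\mathbb EW=\sum_{i,j}d_i\nu_i\omega^{-j}f_{ij}$. By constraints 1 and 2, the terms with $i\le j$ sum to at most

$$\sum_jf_{1j}\sum_{i\le j}\omega^{i-j}\le\frac{\omega}{\omega-1}.$$

By constraint 3, the terms with $i>j$ sum to at most

$$\sum_{j<J}d_j\,\nu_{j+1}\,\omega^{-j}\le\frac{J\omega}{D}=\frac1\omega.$$

So $N\,\mathbb EW\le(\omega+1)/(\omega-1)$. The theorem follows because $\frac{(\omega-1)^2}{\omega(\omega+1)}\ge1-\frac3\omega$. ∎

**Proof for Theorem 2.** Lemma 3 and Theorem 5 give $\Gamma\le\gamma_n$.

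To see that $\Gamma\le k$, pick a segment $s$ uniformly at random. Follow an expert maximizing $\mathbb E_x[b(h(x))\rho(h(x),x)\mathbf 1\{x\in s\}]$, and withhold outside $s$. The exchange argument in the proof of Lemma 4 shows that each agent's click probability in $s$ is nondecreasing in her bid. So the rule is truthful by Lemma 1. The segment maxima sum to at least $\mathrm{OPT}(b)$, so the welfare is at least $\mathrm{OPT}(b)/k$.

For the lower bound, apply Theorem 6 with

$$\omega=\lceil\lambda\rceil,\qquad J=\min\Big\{k,\ \Big\lfloor\frac{L}{\lambda+3\ln\lambda}\Big\rfloor\Big\}.$$

For large $n$ we have $J\omega^2\le L\lambda^2$. Therefore

$$\ln N\le\ln2+L\,\frac{\lambda+2\ln\lambda}{\lambda+3\ln\lambda}\le L-\lambda.$$

Thus $N\le n/L\le K$ and $\ln N!\le N\ln N\le n\le\ln m$. The instance is admissible, and its price is at least $(1-3/\omega)J=(1-o(1))\min\{k,L/\lambda\}$. ∎

**Proof for Theorem 7.** Following a uniformly random expert gives welfare at least $\mathrm{OPT}/m$. Following the favorite expert of a uniformly random agent gives at least $\frac1K\sum_ab(a)\pi(a)\ge\mathrm{OPT}/K$.

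For the lower bound, let $r=\min\{K,m\}$. Index agents, contexts and experts by $\mathbb Z_r$, with $h_i(x)=x+i$ and uniform contexts. Let $\rho(a,0)=1$, and let $\rho(a,x)=\eta>0$ for $x\ne0$.

Without withholding, $q_{a,x}(b)=Q_{a-x}(b)$. For fixed $a$, these numbers sum to $1$ over $x$, and each is nondecreasing in $b(a)$. So $Q$ does not depend on $b(a)$. This holds for every $a$, so $Q$ is constant.

Choose $i$ with $Q_i\le1/r$. Let agent $i$ bid $1$ and all others bid $0$. Then $\mathrm{OPT}=1/r$ and $W\le(1/r)(1/r+\eta)$. Letting $\eta\to0$ completes the proof. ∎

**Proof for Theorem 8.** First suppose that every adjacent pair is nested.

*Claim.* Let $u\ge0$ be supported on the row of agent $a$. If $h$ and $h'$ are the unique maximizers for $w$ and $w+u$ respectively, then $h^{-1}(a)\subseteq h'^{-1}(a)$.

Both maximizers are unchanged by a small perturbation of $w$. The weights that are maximized on a face of dimension at least two lie in finitely many subspaces of codimension at least two. So we may perturb $w$ so that the line $w+\mathbb Ru$ avoids these subspaces and no two experts tie at $w$.

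Along the segment from $w$ to $w+u$, the maximizer then changes finitely often. Each change moves to an adjacent expert of strictly larger $u$-weight. The new set of contexts of agent $a$ is therefore not contained in the old one. Since the two experts are nested, the new set contains the old one. This proves the claim.

Now fix $w_0$ under which all experts have distinct weights, and let $w_b(a,x)=b(a)P(x)\rho(a,x)$. The greedy rule maximizes the $w_b$-weight and breaks ties by $w_0$-weight. For any two bid profiles, its choices are the unique maximizers of the corresponding vectors $w_b+\eta w_0$, once $\eta>0$ is small enough. By the claim, raising $b(a)$ can only enlarge the set of contexts given to $a$. So the rule is truthful. This argument works with any nonnegative array in place of $P(x)\rho(a,x)$.

Conversely, let $h,h'$ be adjacent, with witness $w$, and not nested. Choose $a,x_1,x_2$ with

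$$h(x_1)=a\ne h'(x_1),\qquad h'(x_2)=a\ne h(x_2).$$

Adding a constant to a column $w(\cdot,x)$ does not change the maximizers. So we can make $w$ positive. By adding a large constant to column $x_2$, we can also ensure

$$\sum_{x\in h'^{-1}(a)}w(a,x)>\sum_{x\in h^{-1}(a)}w(a,x).$$

Scale $w$ into $(0,1]$, set $\rho=w$, and take $P$ uniform. Let $b^\pm$ be the profiles in which $a$ bids $1/2\pm\eta$ and all others bid $1/2$. For small $\eta$, the unique optimal expert is $h$ at $b^-$ and $h'$ at $b^+$.

Let $c>0$ be smaller than both optimality gaps and smaller than $b^-(a)P(x_1)\rho(a,x_1)$. At $b^-$, a rule loses at least $c$ whenever it does not follow $h$, or follows $h$ and withholds at $x_1$. So it loses at least $c(1-q_{a,x_1}(b^-))$. At $b^+$ it loses at least $c\,q_{a,x_1}(b^+)$, because showing $a$ at $x_1$ requires an expert other than $h'$.

By monotonicity, the two losses sum to at least $c$. Under the uniform distribution on $\{b^-,b^+\}$, every truthful expert-following rule therefore loses at least $c/2$, and the price exceeds $1$. ∎

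**Proof for Corollary 9.** Identify $h$ with $S=h^{-1}(1)$. Weights are modular functions of $S$. If the family is a lattice and $S,S'$ are adjacent, then $S\cup S'$ and $S\cap S'$ also maximize the witnessing weight. Hence $S$ and $S'$ are nested.

Conversely, suppose adjacent pairs are nested, and take any $S,S'$ in the family. Give agent 2 weight zero. Give agent 1 generic weights in $[1,2]$ on $S\cup S'$, and weight $-2|\mathcal X|$ elsewhere. The unique maximizer $V$ is contained in $S\cup S'$.

Lowering agent 1's weights outside $S$ to $-2|\mathcal X|$ makes $S$ the unique maximizer. So $S\subseteq V$ by the claim above, and likewise $S'\subseteq V$. Thus $S\cup S'=V$ is in the family. Exchanging the two agents gives closure under intersection. ∎

**Proof for Theorem 10.** The explore rounds, and hence the estimates, do not depend on any bid. Each bid therefore affects only its own round. Truthfulness follows from Lemma 3, or from the first part of the proof of Theorem 8 applied to $\hat w^t$.

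For the welfare bound, define

$$E_t=\max_{h\in\mathcal H,\ S\subseteq\mathcal A}\Big|\sum_{a\in S}\big(\hat\Pi^t(a,h)-\Pi(a,h)\big)\Big|.$$

By convexity, $E_t$ also bounds every such sum with coefficients in $[0,1]$. By Theorem 5 or greedy optimality, an exploit round has expected uncorrupted welfare at least $\mathrm{OPT}(\mu^t)/\gamma-2E_t$, given the past.

Let $B=K/\epsilon$, and let $\bar c^\tau$ be the uncorrupted click. For each pair $(h,S)$, the variables

$$Be^\tau\,\mathbf 1\{a^\tau=h(x^\tau)\in S\}\,\bar c^\tau$$

lie in $[0,B]$ and have conditional mean $\sum_{a\in S}\Pi(a,h)\le1$. By Lemma 13, the expected maximum deviation of their sums over $\tau<t$ is at most $2\sqrt{Bd(t-1)}+2Bd$.

Corruption changes each such sum by at most

$$\sum_{\tau<t}Be^\tau\,\mathbf 1\{a^\tau=h(x^\tau)\}\,\mathbf 1\{\tau\text{ is corrupted}\}.$$

Condition each term on the past, the context and the adversary's decision. The conditional means then sum to at most $C$. By Lemma 13, the expected maximum over $h$ is at most $C+2\sqrt{BCd}+2Bd\le2C+3Bd$. So for $t\ge2$,

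$$\mathbb EE_t\le2\sqrt{\frac{Bd}{t-1}}+\frac{5Bd+2C}{t-1}.$$

The first round costs at most $1$, exploration costs at most $\epsilon T$, and overwritten clicks cost at most $C$ directly. The total additive loss is at most

$$1+\epsilon T+C+8\sqrt{BdT}+(10Bd+4C)(1+\ln T).$$

Substituting $\epsilon$ proves the theorem when $Kd\le T$. Otherwise the bound is trivial. ∎

**Proof for Theorem 11.** Fix a round $t$ and all earlier bids. Let $q_{a,x}(b)$ be the display probability in round $t$, averaged over earlier contexts, clicks and coins.

Consider two value sequences for agent $a$. Both equal her fixed bids before round $t$, and both are zero after it. In round $t$ they equal $\nu$ and $\nu'>\nu$. Under either sequence, she could report the other value in round $t$ exactly when $x^t=x$. Adding the two incentive constraints cancels all payments and leaves

$$(\nu'-\nu)\,P(x)\rho(a,x)\,\big(q_{a,x}(\nu',b_{-a})-q_{a,x}(\nu,b_{-a})\big)\ge0.$$

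So $q$ satisfies the condition of Lemma 1. The part of $q$ that comes from exploration does not depend on $b$. The remaining part is therefore a truthful expert-following rule, with exploration counted as withholding.

The current values are independent of the earlier bids, so this part earns at most $\mathbb E_{\mathcal D}\mathrm{OPT}/\gamma$ in expectation. Each explore round earns at most $1$. Summing over $t$ proves the first statement.

If each bid affects only its own round, then $q$ does not depend on earlier bids, and Lemma 1 applies to it directly. The same bound then holds for values drawn once. ∎

### A.2 Auxiliary lemmas

**Lemma 12** (Massart, 2000). *Let $u_1,\dots,u_m$ be vectors of Euclidean norm at most $r$, and let $\xi$ be a vector of independent uniform signs. Then $\mathbb E\max_i\langle\xi,u_i\rangle\le r\sqrt{2\ln m}$.*

**Lemma 13.** *For $i\le N$, let $(X_{i,\tau})_\tau$ be a finite adapted sequence in $[0,B]$, with conditional means $p_{i,\tau}$ satisfying $\sum_\tau p_{i,\tau}\le V$. Then*

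$$\mathbb E\max_i\Big|\sum_\tau(X_{i,\tau}-p_{i,\tau})\Big|\le2\sqrt{BV\ln(2N)}+2B\ln(2N).$$

*Proof.* For $|u|\le1$ we have $e^u\le1+u+u^2$. So for $|\theta|\le1/B$, the conditional expectation of $e^{\theta(X_{i,\tau}-p_{i,\tau})}$ is at most $e^{\theta^2Bp_{i,\tau}}$. It follows that

$$\mathbb E\,e^{\theta\sum_\tau(X_{i,\tau}-p_{i,\tau})}\le e^{\theta^2BV}.$$

Sum over $i$ and both signs, and apply Jensen's inequality. This bounds the expected maximum by $\ln(2N)/\theta+\theta BV$ for $0<\theta\le1/B$. Take $\theta=\min\{1/B,\sqrt{\ln(2N)/(BV)}\}$. ∎
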